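\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newcommand{\pr}[1]{\mathbb{P}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Scalability of the Sender Buffer: A Square-Root Law for Memoryless Channels with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much memory a sender needs to transfer a long file, which it can read only once, when feedback takes $W$ slots to return. Selective repeat stores all $W$ packets in flight. We show that when a small failure probability is allowed, the requirement near capacity is governed by $\sqrt W$. We assume a known memoryless channel, reliable feedback and shared randomness. Let $k$ be the file length, $\delta$ the failure probability and $\eps$ the gap to capacity, and put $a=\ln(k/\delta)$. For independent packet losses with probability $p$, the least memory over all protocols is asymptotic to $\sqrt{2p(1-p)W}\,(\sqrt a+\sqrt{\ln(1/\eps)})$ packets, provided that $\delta\le\eps\ll\sqrt{a/W}$, $\ln W\ll a\ll W$ and $\eps k\ge W^2$. A linear sliding window protocol attains it. For any discrete memoryless channel with dispersion $V>0$, and with unrestricted feedback messages and computation, the least memory is asymptotic to $\max_{\tau\le W}(\sqrt{2V\tau a}-\eps\tau)$, provided that $\eps\to0$, $\ln k\ll a\ll W$ and $\eps^2k\ge W$. On the packet channel, $O(\sqrt{Wa})$ memory also suffices to match the throughput and the order of the delivery delay of selective repeat.
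\end{abstract}

\section{Introduction}

A reliable transfer protocol must keep data at the sender until that data is safe. If acknowledgements return after $W$ slots, selective repeat keeps a copy of each of the $W$ packets in flight. Send buffers are therefore sized by the bandwidth-delay product, and they grow linearly with the link speed.

Ghaderi and Towsley~\cite{gt} studied this growth. They recommend $\Theta(W\log W)$ packets of buffer at both ends for selective repeat with ARQ, and $\Theta(W)$ when long rateless codes are added. They close by asking what happens when buffer space is limited. Other coded protocols with feedback also hold data until it is acknowledged~\cite{arqnc,tetrys}. Convolutional codes need no feedback, but their encoder memory grows in inverse proportion to the gap to capacity~\cite{viterbi}.

In this work, we show that the sender can avoid both costs. The number of packets in flight that will arrive is predictable to within about $\sqrt W$. If every packet is a linear equation on the data, the sender can pace its reading so that the receiver always lacks some equations, but never more than about $\sqrt W$ of them. The sender then has to remember only that many further equations, whichever packets were lost. An unusually good round trip wastes capacity, and an unusually bad one destroys data. The question is how much memory makes both events rare, and whether any other protocol can do with less.

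Let $k$ be the file length, $\delta$ the probability that the transfer fails and $\eps$ the gap between throughput and capacity. Throughout the paper,
\[
a=\ln(k/\delta),\qquad b=\ln(1/\eps).
\]
The channel is memoryless and known, feedback is reliable, and the two ends share randomness. Our contributions are the following.
\begin{itemize}
\item For independent packet losses, long files and $\delta\le\eps$, we bound the least sender memory above and below by the width of a confidence interval for the number of packets received in one round trip (Theorem~\ref{t:packet}). When $\ln W\ll a\ll W$ and $\eps\ll\sqrt{a/W}$, the least memory is
\[
(1+o(1))\sqrt{2p(1-p)W}\,\big(\sqrt a+\sqrt b\big)\quad\text{packets},
\]
for every packet length. The lower bound covers nonlinear protocols.

\item For every discrete memoryless channel (DMC) with dispersion $V>0$, long files, $\eps\to0$ and $\ln k\ll a\ll W$, the least memory is asymptotic to
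\begin{equation}\label{e:F}
F=\max_{0\le\tau\le W}\big(\sqrt{2V\tau a}-\eps\tau\big)=
\begin{cases}
Va/(2\eps), & \eps\ge\eps_0,\\
\sqrt{2VWa}-\eps W, & \eps\le\eps_0,
\end{cases}
\end{equation}
where $\eps_0=\sqrt{Va/(2W)}$ (Theorem~\ref{t:dmc}). The first branch is the classical law for convolutional codes. Feedback starts to save memory at the gap $\eps_0$, and it caps the requirement at $\sqrt{2VWa}$. Here computation is unrestricted, and for $\eps\ll\eps_0$ our protocol uses long feedback messages.

\item For $a\ll W$, we show that $O(\sqrt{Wa})$ memory on the packet channel is compatible with the $O(\log W)$ round trips of delivery delay of selective repeat (Theorem~\ref{t:delay}). In the DMC setting above, we show that $o(W)$ memory suffices even when feedback is one output symbol per slot (Theorem~\ref{t:echo}).
\end{itemize}

Section~\ref{s:model} gives the model and the basic protocol. Sections~\ref{s:exact} and~\ref{s:asym} treat packet channels and general channels. Section~\ref{s:ext} contains extensions, Section~\ref{s:related} discusses earlier work, and Section~\ref{s:conc} concludes.

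\section{Reliable Data Transfer with Finite Sender Memory}\label{s:model}

\subsection{General Protocols}
The file is a uniformly random bit string. The sender reads it in order, at its own pace, and cannot read a bit twice. In slot $t=1,2,\dots$ it sends $X_t$ over a memoryless channel, and the receiver observes $Y_t$. Both ends know the slot number and a random variable $\omega$ that specifies the code. It is independent of the file and of the channel noise.

Between slots the sender keeps only a state $S_t$. Its \emph{memory} $m$ is the logarithm of the number of states. In slot $t$ it sees $S_{t-1}$ and a feedback message, which is a function of $\omega$ and $Y^{t-W}=(Y_1,\dots,Y_{t-W})$. It reads some more bits, deciding one bit at a time whether to continue, and then chooses $X_t$ and $S_t$. Computation within a slot is not charged.

The receiver stops at a stopping time $T$ and outputs an estimate of the file. The \emph{throughput} is $k/\E T$. We write $m^*$ for the least memory of a protocol whose throughput is within $\eps$ of capacity and whose estimate is wrong with probability at most $\delta$.

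The lower bounds allow the feedback message to be all of $Y^{t-W}$. For each protocol we state the feedback that it uses. Let $A_t$ be the amount of the file read by the end of slot $t$. For any sequence $(x_t)$, we write $x(s,t]=\sum_{s<j\le t}x_j$.

\subsection{Accumulator Based Sliding Window Protocol}\label{s:acc}
On the \emph{packet channel}, each slot carries $L$ bits. A packet is lost with probability $p\in(0,1)$ and otherwise arrives unchanged. Let $q=1-p$, and let $\xi_t$ indicate arrival in slot $t$. The file length and the memory are measured in packets, and the capacity is $q$.

We use the accumulator of Lun et al.~\cite{lun}. Regard packets as elements of the field $\mathbb F$ of size $2^L$. The sender has $r$ registers $v\in\mathbb F^r$, initially zero. On reading a packet $M$, it replaces $v$ by $v+Mc$ and forgets $M$. In each slot it sends $\langle d,v\rangle$. The vectors $c,d\in\mathbb F^r$ are uniform and are drawn afresh from $\omega$ each time.

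A received packet is \emph{useful} if its equation is linearly independent of those received earlier, and \emph{redundant} otherwise. Let $\mathcal K$ be the kernel of the received equations, as a subspace of the possible values of the packets read so far. Its dimension $D$, the \emph{deficit}, is the number of packets read minus the number of useful packets. The registers are \emph{intact} if the linear map from the packets read to $v$ is injective on $\mathcal K$. The loss of this property is an \emph{overflow}. The receiver can detect an overflow from $\omega$ and the loss pattern, and it then aborts the transfer.

\begin{lemma}\label{l:acc}
Suppose that the registers are intact and the deficit is $D$. Reading a packet causes an overflow with probability $2^{-L(r-D)}$. A received packet causes no overflow, and it is redundant with probability $2^{-LD}$.
\end{lemma}
\begin{proof}
The image of $\mathcal K$ in $\mathbb F^r$ has dimension $D$. Reading replaces $\mathcal K$ by $\mathcal K\oplus\mathbb F$, and injectivity is lost exactly when $c$ lies in that image. Reception can only shrink $\mathcal K$. The packet is redundant exactly when $d$ annihilates the image.
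\end{proof}

The protocol, called SW-ACC, has a window $K$ and a time limit $\Lambda$, and it runs in cycles. Slots are numbered from $1$ within each cycle. Let $U_t$ indicate a useful packet in slot $t$. No report on the current cycle is available during its first $W$ slots, so the sender starts from dummy reports. For $-2W<t\le0$, the values $U_t=\xi_t$ are drawn from $\omega$. They are independent Bernoulli$(q)$ variables, conditioned on every $W$ consecutive ones having sum at most $K$. Algorithm~\ref{a:acc} lists the actions. The receiver can reproduce all of the sender's control decisions.

\begin{algorithm}
\caption{SW-ACC events and actions in one cycle.}\label{a:acc}
\textbf{Sender} (sends one coded packet in every slot, after any reading):
\begin{itemize}
\item \textbf{Slot 1:} clear the registers and read $K-U(1-W,0]$ packets.
\item \textbf{Slot $t\ge2$, until reading stops:} read one packet if $U_{t-W}=1$.
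\item \textbf{A packet of this cycle is reported redundant, or slot $\Lambda$ has passed, or the file ends:} stop reading for the rest of the cycle.
\item \textbf{Reading has stopped, and as many packets of this cycle have been reported useful as were read:} start a new cycle.
\end{itemize}
\textbf{Receiver:}
\begin{itemize}
\item \textbf{Every slot:} report \emph{lost}, \emph{useful} or \emph{redundant}.
\item \textbf{The deficit is zero:} decode and deliver the packets read so far.
\end{itemize}
\end{algorithm}

\section{Non-Asymptotic Performance Analysis}\label{s:exact}
This section determines the sender memory on the packet channel. We first analyze SW-ACC and then bound all protocols from below.

\subsection{Assumptions}
Fix $p$, and let $u=\lceil(10/L)\log_2(kL/\delta)\rceil$. For long packets, $u=1$. We assume that $W$ exceeds a constant depending only on $p$, and that
\begin{equation}\label{e:ass}
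0<\delta\le\eps\le q/4,\qquad \eps k\ge W^2,\qquad u\le W.
\end{equation}
Implied constants in this section depend only on $p$.

Let $\Xi$ be binomial with parameters $W$ and $q$. For $x,y\in(0,1)$, and with $j$ ranging over $\{0,\dots,W\}$, define
\[
\beta^+(x)=\min\{j:\pr{\Xi>j}\le x\},\qquad
\beta^-(y)=\max\{j:\pr{\Xi<j}\le y\},
\]
and $\Phi(x,y)=\beta^+(x)-\beta^-(y)$. Note that $\pr{\Xi\ge\beta^+(x)}>x$ and $\pr{\Xi\le\beta^-(y)}>y$.

\subsection{SW-ACC Analysis}

\begin{lemma}\label{l:up}
SW-ACC achieves throughput at least $q-\eps$ and failure probability at most $\delta$ with memory $\Phi\big(\eps/W^2,\delta/(kW^2)\big)+O(u)$.
\end{lemma}
\begin{proof}
Put $x=\eps/W^2$, $y=\delta/(kW^2)$, $\beta^+=\beta^+(x)$ and $\beta^-=\beta^-(y)$. Choose
\[
K=\beta^++u,\qquad r=K-\beta^-+2u+1,\qquad \Lambda=\lfloor1/(16x)\rfloor.
\]
Then $K\le2W\le\Lambda\le k/16$. Besides its registers, the sender keeps a constant number of counters with $O(\log k)$ bits each. These occupy $O(u)$ packets, so the memory is as claimed.

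\emph{The deficit.} Consider one cycle on an endless file. The end of the real file only cuts the reading short. Let $\sigma$ be the first slot with a redundant packet. Reading continues through slot $\min\{\Lambda,\sigma+W-1\}$. For $t$ in this range, the deficit just before the transmission in slot $t$ is
\begin{equation}\label{e:D}
D_t=K-U(t-W,t-1].
\end{equation}
For $t-W\le s<t$, define
\[
\Sigma_{s,t}=\xi(t-2W,s-W]+\xi(s,t-1],
\]
which is a sum of $W-1$ distinct indicators. If $t\le\sigma$, then $D_t=K-\Sigma_{t-W,t}$.

If $t>\sigma$, let $s$ be the last slot before $t$ with a redundant packet. Since $t-W<\sigma\le s$, we have $U_j=\xi_j$ for $j\le t-W$ and for $s<j<t$. Hence
\[
D_t=D_s+\xi(s-W,t-W]-\xi(s,t-1].
\]
Moreover, $\xi(t-2W,t-W]\le K$. For $t\le W$ this holds by the choice of the dummy reports. For $t>W$ it follows from~\eqref{e:D}, because the deficit after slot $t-W$ is nonnegative. Therefore
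\begin{equation}\label{e:D2}
D_t\le D_s+K-\Sigma_{s,t}.
\end{equation}

\emph{Overflow.} The dummy reports are conditioned on an event of probability at least $1-(W+1)x\ge1/2$. The conditioning thus at most doubles any probability. Consider three events.
\begin{enumerate}
\item Some $\Sigma_{s,t}$ with $t\le\Lambda$ is less than $\beta^--1$. This has probability at most $2W\Lambda y$.
\item In some slot $t\le\Lambda$ the registers are intact, $D_t\ge u$, and a redundant packet arrives. By Lemma~\ref{l:acc}, this has probability at most $\Lambda2^{-uL}$.
\item A read at deficit at most $r-u$ causes an overflow. This has probability at most $(\Lambda+K)2^{-uL}$.
\end{enumerate}
Suppose that the first two events do not occur, and that the first overflow is in slot $t$. Every earlier redundant slot $s$ has $D_s<u$, so the formulas above give $D_t\le u+K-\beta^-+1=r-u$. Thus the third event occurs. As $2^{-uL}\le y$, the three events together, and hence an overflow, have probability at most $3W\Lambda y\le1/4$.

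\emph{The number of cycles.} If none of the three events occurs and $\sigma\le\Lambda$, then $D_\sigma<u$. In that case $\xi(t-W,t-1]>\beta^+$ for some $t\le\Lambda$, which has probability at most $2\Lambda x\le1/8$. If $\sigma>\Lambda$, the cycle reads at least $\xi(0,\Lambda]$ packets, and $\pr{\xi(0,\Lambda]<q\Lambda/2}\le1/8$. So each cycle, given the past, reads at least $q\Lambda/2$ packets with probability at least $1/2$. The expected number of cycles is therefore at most $5k/(q\Lambda)$. The failure probability is at most
\[
\frac{5k}{q\Lambda}\cdot3W\Lambda y=\frac{15\delta}{qW}\le\delta.
\]

\emph{Throughput.} In each cycle, at most $W$ packets are redundant before reading stops. The deficit is then at most $K\le2W$. While it is positive, it decreases in each slot with probability at least $q/2$. The cycle ends within $W$ slots of the deficit reaching zero. Thus a cycle has at most $6W/q$ redundant packets on average. At most $k$ packets are useful in all, so Wald's identity gives
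\[
q\,\E T\le k+\frac{6W}{q}\cdot\frac{5k}{q\Lambda}=k\big(1+O(\eps/W)\big).
\]
For large $W$, the throughput is at least $q-\eps$.
\end{proof}

\subsection{Analysis of Arbitrary Protocols}
Consider any protocol with memory $m$, throughput at least $q-\eps$ and failure probability at most $\delta$. Define
\[
I_t=\max_{0\le s\le t}\big(\xi(0,s]-A_s\big),\qquad
Z_t=A_t-\xi(0,t]+I_t=\max_{0\le s\le t}\big(A_t-A_s-\xi(s,t]\big).
\]
These are the unused service and the backlog of a queue that is fed by the sender's reads and served by the successful slots. The next lemma shows that the backlog must fit in the sender's memory and that unused service is lost throughput, whatever the code. Let $N=\lfloor k/2\rfloor$.

\begin{lemma}\label{l:cut}
$\pr{\max_{t\le N}Z_t>m+u}\le2\delta$, and $\E I_N\le6\eps k/q$.
\end{lemma}
\begin{proof}
Fix $\omega$ and the loss pattern. Consider the files for which $A_s=i$ and $A_t=j$, where $s<t$. For these files, all channel outputs are determined by four items: the prefix of length $i$, the packets received in $(s,t]$, the state $S_t$, and the suffix of length $k-j$. So at most $2^{L(i+\xi(s,t]+m+k-j)}$ of them are decoded correctly. If $j-i-\xi(s,t]>m+u$, this is at most a fraction $2^{-uL}$ of all files.

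Similarly, a correctly decoded file with $A_s=i$ and $\xi(s,T]<k-u-i$ is determined by its prefix of length $i$ and the first $\lfloor k-u-i\rfloor$ packets received after slot $s$. These files also form a fraction at most $2^{-uL}$.

There are at most $(kL)^5$ choices of the indices with $s,t\le N$, and $(kL)^52^{-uL}\le\delta$. Thus, with probability at least $1-2\delta$,
\[
Z_t\le m+u\quad\text{and}\quad A_t+\xi(t,T]\ge k-u\qquad\text{for all }0\le t\le N.
\]
This proves the first claim. On the same event, $T\ge k-u\ge N$, and so $\xi(0,T]\ge k-u+I_N$. By Wald's identity and $I_N\le N$,
\[
\frac{qk}{q-\eps}\ge q\,\E T\ge k-u+\E I_N-2\delta(k+N).
\]
Hence $\E I_N\le2\eps k/q+u+3\delta k\le6\eps k/q$.
\end{proof}

\begin{lemma}\label{l:low}
$m\ge\Phi\big(\min\{\eps W^2,1/2\},\,\delta W^2/k\big)-O(u+\eps W)$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be the two arguments of $\Phi$, and put $g=1+144\eps W/q$. Then $gx\ge72\eps W/q$. The first $N$ slots contain at least $k/(3W)$ disjoint windows $(s,s+W]$.

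For such a window, condition on the file, on $\omega$ and on $\xi_1,\dots,\xi_s$. The sender learns nothing about the window until it has ended. Therefore
\[
\Pi=Z_s+A_{s+W}-A_s
\]
is determined, while $\Xi=\xi(s,s+W]$ is still binomial. By the definitions,
\[
Z_{s+W}\ge\Pi-\Xi,\qquad I_{s+W}-I_s\ge(\Xi-\Pi)^+.
\]

Call the window \emph{low} if $\Pi\le\beta^+(x)-g$. A low window increases $I$ by at least $gx$ in conditional expectation. By Lemma~\ref{l:cut}, the expected number of low windows is at most $k/(12W)$.

Call the window \emph{high} if $\Pi>m+u+\beta^-(y)$, and \emph{fresh} if $Z_t\le m+u$ for all $t\le s$. A high window ends with $Z_{s+W}>m+u$ with conditional probability more than $y$. At most one fresh window can end in this way. By Lemma~\ref{l:cut}, the expected number of fresh high windows is at most $2\delta/y=2k/W^2<k/(12W)$.

The expected number of fresh windows is at least $(1-2\delta)k/(3W)\ge k/(6W)$. So, with positive probability, some window is neither low nor high. For that window, $\beta^+(x)-g<\Pi\le m+u+\beta^-(y)$.
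\end{proof}

\begin{theorem}\label{t:packet}
On the packet channel, for sufficiently large $W$ and under~\eqref{e:ass},
\[
\Phi\Big(\min\{\eps W^2,\tfrac12\},\frac{\delta W^2}{k}\Big)-O(u+\eps W)
\;\le\; m^*\;\le\;
\Phi\Big(\frac{\eps}{W^2},\frac{\delta}{kW^2}\Big)+O(u).
\]
The upper bound is achieved by a linear protocol with one ternary report per slot.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{l:up} and~\ref{l:low}.
\end{proof}

\begin{corollary}\label{c:packet}
Let $W\to\infty$ under~\eqref{e:ass}.
\begin{enumerate}
\item If $\ln W=o(a)$, $a=o(W)$ and $\eps=o(\sqrt{a/W})$, then, uniformly in $L$,
\[
m^*\sim\sqrt{2pqW}\,\big(\sqrt a+\sqrt b\big).
\]
\item If $a/W\to a_0$ and $b/W\to b_0$ with $a_0,b_0\in(0,\infty)$, and $L\to\infty$, then $m^*/W\to q_+-q_-$. Here
\[
q_-=\min\{z\in[0,q]:d(z\|q)\le a_0\},\qquad q_+=\max\{z\in[q,1]:d(z\|q)\le b_0\},
\]
and $d$ is the binary relative entropy in nats.
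\end{enumerate}
\end{corollary}
\begin{proof}
For $\ln2\le z=o(W)$, the standard binomial tail estimates give
\[
\beta^\pm(e^{-z})=qW\pm(1+o(1))\sqrt{2pqWz}+O(\sqrt W).
\]
In the first case, $b\le a$, and the factors $W^2$ change $\sqrt z$ by at most $\sqrt{2\ln W}=o(\sqrt a)$. Also $u=O(a)$ and $\eps W$ are both $o(\sqrt{Wa})$. In the second case, $u+\eps W=o(W)$, and Cram\'er's theorem gives $\beta^\pm/W\to q_\pm$.
\end{proof}

In the second regime, the whole bandwidth-delay product is needed exactly when $a_0\ge\ln(1/p)$ and $b_0\ge\ln(1/q)$. This is the case in which the protocol must provide both for a round trip in which every packet is lost and for one in which none is.

\section{Asymptotic Performance Analysis}\label{s:asym}
We now consider a fixed DMC $P(y|x)$ with finite alphabets. A new difficulty appears. On the packet channel, the loss pattern tells the sender how much the receiver still lacks. On a noisy channel, that amount depends on the inputs, which the sender has forgotten by the time the outputs come back.

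All lengths in this section are in nats, rounded up to whole bits. Implied constants depend only on the channel. We let $W\to\infty$ with
\begin{equation}\label{e:reg}
\eps\to0,\qquad \eps^2k\ge W,\qquad \ln k=o(a),\qquad a=o(W).
\end{equation}
The maximum in~\eqref{e:F} is attained at $\tau^*=\min\{W,Va/(2\eps^2)\}$. We have $a=o(\tau^*)$ and $F\ge\sqrt{V\tau^*a/2}\ge\eps\tau^*$, so $a=o(F)$.

\subsection{Moderate Deviations}
Let $C$ be the capacity and $Q$ the capacity-achieving output distribution, and let $i(x;y)=\ln\big(P(y|x)/Q(y)\big)$. The dispersion $V$ is the least variance of $i(X;Y)$ over capacity-achieving input distributions. Let $P^*$ attain it, and assume $V>0$. Under $P^*$ the variable $i=i(X;Y)$ is bounded, so
\begin{equation}\label{e:mgf}
\ln\E e^{-\rho i}=-\rho C+\rho^2V/2+O(\rho^3)\qquad(0\le\rho\le1).
\end{equation}
We use the following converse for block codes.

\begin{theorem}[{Altu\u{g} and Wagner~\cite[Theorem 2.2]{aw}; see also~\cite{pv}}]\label{t:aw}
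Let $V>0$, $\gamma_n\to0$ and $\gamma_n\sqrt n\to\infty$. Every sequence of block codes of length $n$ and rate at least $C-\gamma_n$ has average error probability at least $\exp\big(-(1+o(1))\,n\gamma_n^2/(2V)\big)$.
\end{theorem}

We also use a \emph{short code}, which carries $a$ nats in $O(a)$ slots with maximal error probability at most $e^{-3a}$. It exists because the random coding exponent is positive below capacity. By repeating it, the sender can send any $h$ nats in $O(h+a)$ slots with $O(a)$ extra memory.

\subsection{Trellis Codes with Hashes}
A \emph{block} has length $B$, rate $R\le C$, lead $\Delta\ge0$ and state size $\mu$. By its $t$-th slot, the encoder has read $K_t$ nats of a uniform message $M$. Here $K_0=0$, and for $t\ge1$, $K_t$ is $Rt+\Delta$ rounded up to whole bits. Put $\kappa_t=K_t-K_{t-1}$.

We use a random trellis code. The next state is a uniformly random function of the current state and the new bits. Each state is labeled with an independent input letter drawn from $P^*$. These tables are part of $\omega$ and are independent from slot to slot.

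A \emph{hash} of length $h$ is a uniformly random binary linear function of one or more messages, also drawn from $\omega$. Distinct arguments collide with probability $e^{-h}$. The sender can update a hash in place as it reads.

\begin{lemma}\label{l:trellis}
Let $0<\rho\le1$ and $\theta=\max\{1,e^{\rho R}\,\E e^{-\rho i}\}$, and suppose that
\[
\mu\ge2\Delta+C+2+3\rho^{-1}\ln(B+1).
\]
Given the outputs of $\ell$ independent blocks and a joint hash of length $h$ of their messages, maximum likelihood decoding fails with probability at most
\[
e^{-\rho h}\big[2(B+1)e^{\rho(\Delta+1)}\theta^B\big]^\ell.
\]
\end{lemma}
\begin{proof}
For one block with output $Y$, let $\Psi=\sum_{M'}P(Y|M')/P(Y|M)$. Condition on the true message, its states, its letters and $Y$, and write $i_t=i(X_t;Y_t)$. Define $G_0=H_0=1$ and
\begin{equation}\label{e:rec}
H_t=H_{t-1}+e^{\kappa_t-\mu}G_{t-1},\qquad G_t=H_t+e^{\kappa_t-i_t}G_{t-1}.
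\end{equation}
We claim that $G_t$ bounds the conditional mean of the sum of likelihood ratios over all message prefixes at time $t$, and that $H_t$ bounds the part contributed by prefixes in the true state.

Indeed, a prefix in the true state, extended by the true bits, stays in the true state with its ratio unchanged. Any other extension uses a table entry off the true path. With probability $e^{-\mu}$ it enters the true state, again with its ratio unchanged. Otherwise its letter is an independent draw from $P^*$, and its ratio is multiplied on average by $e^{-i_t}$. The claim follows by induction. In particular, the conditional mean of $\Psi$ is at most $G_B$.

Unrolling~\eqref{e:rec} gives
\begin{equation}\label{e:unroll}
G_t=\sum_{s=0}^tH_s\exp\big(K_t-K_s-i(s,t]\big).
\end{equation}
Here $K_t-K_s\le R(t-s)+\Delta+1$, and $H_s$ is independent of $i(s,t]$. Let $\gamma_t=\max_{s\le t}\theta^{-s}\,\E H_s^\rho$. Subadditivity of $z\mapsto z^\rho$ yields
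\[
\E G_t^\rho\le(B+1)e^{\rho(\Delta+1)}\theta^t\gamma_t.
\]
Insert this into the recursion for $H_t$, and use $\kappa_t\le C+\Delta+1$ and the bound on $\mu$. The result is $\gamma_t\le\gamma_{t-1}(1+(B+1)^{-2})$, so $\gamma_B\le2$.

For $\ell$ blocks, the number of competitors at least as likely as the true messages is at most the product of the $\Psi$'s. Each has the right hash with probability $e^{-h}$. The error probability is therefore at most $\E\min\{1,e^{-h}\prod_jG_B^{(j)}\}\le e^{-\rho h}(\E G_B^\rho)^\ell$.
\end{proof}

The posterior probability of the true message is $1/\Psi$. The next lemma says that a small lead makes a block convey almost exactly $BC$ nats. It is a trellis version of Wyner's soft covering estimate~\cite{wyner}.

\begin{lemma}\label{l:cover}
Let $R=C$, $B\le k$ and $\ln k=o(B)$. Let $\Delta=c\sqrt{B\ln k}$ for a sufficiently large constant $c$, and let $\mu\ge5\Delta$. Then, for large $k$, $\E\ln\Psi\le K_B-BC+k^{-2}$.
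\end{lemma}
\begin{proof}
By Jensen's inequality, $\E\ln\Psi\le\E\ln G_B$. By Hoeffding's inequality, outside an event of probability $k^{-5}$ we have $|i(0,t]-Ct|\le\Delta/2$ for all $t\le B$. Note that $\ln k=o(\Delta)$ and that $H_t$ is nondecreasing. Outside that event,~\eqref{e:unroll} gives $G_t\le(B+1)e^{2\Delta}H_t$, and then~\eqref{e:rec} gives $H_t\le(1+e^{-\Delta})H_{t-1}$. Using~\eqref{e:unroll} once more,
\[
G_B\le H_B\,e^{K_B-i(0,B]}\big(1+Be^{-\Delta/2}\big).
\]
Hence $\ln G_B-K_B+i(0,B]\le2Be^{-\Delta/2}$. On the exceptional event, the same difference is $O(B)$, because $G_t\le(2+e^{\kappa_t-i_t})G_{t-1}$. Taking expectations completes the proof.
\end{proof}

\subsection{Sender Memory Analysis}

\begin{lemma}\label{l:dmcup}
Under~\eqref{e:reg}, $m^*\le(1+o(1))F$. If $\eps=\Omega(\eps_0)$, one feedback bit per slot suffices.
\end{lemma}
\begin{proof}
Fix a small $\eta>0$. We construct protocols with memory $(1+O(\eta))F$ in three regimes. The file is padded with zeros. The input of each block is added to a fresh one-time pad from $\omega$, so that block messages are independent and uniform. Blocks that the sender never starts are simulated for the purpose of the analysis.

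\medskip\noindent\textbf{Regime I: $\eps\ge\eps_0$.}
No feedback is used. Send the file as one block with $R=C-(1-\eta)\eps$, $\Delta=0$ and $B=\lceil k/R\rceil$. Then send a hash of length $h=(1+\eta)a/\rho$ with the short code, where $\rho=2(1-2\eta)\eps/V$.

By~\eqref{e:mgf}, $\theta=1$. Lemma~\ref{l:trellis} applies with $\mu=O(\rho^{-1}\ln k)=o(h)$, and the total error probability is $O(k)e^{-(1+\eta)a}\le\delta$. The duration is $k/R+O(a/\eps)=k/R+o(\eps k)\le k/(C-\eps)$. The memory is $(1+o(1))h=(1+O(\eta))F$.

\medskip\noindent\textbf{Common parameters for $\eps<\eps_0$.}
Here $F=(2\eps_0-\eps)W=\Theta(\sqrt{Wa})$. Choose integers $J\to\infty$ so slowly that $J\ln k=o(a)$ and $J^2a=o(W)$. Use blocks with $B=\lceil W/J\rceil$, with $\Delta$ as in Lemma~\ref{l:cover}, and with $R=C-\eps'$. The value $\eps'\in[0,\eps]$ is chosen below. Take $\mu=c'\sqrt{B\ln k}$ for a large constant $c'$. The sender computes three independent kinds of hash.
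\begin{itemize}
\item Each block has a \emph{tag} of length $h_0=c'\sqrt{B\ln k}$. Apply Lemma~\ref{l:trellis} with $\rho=\sqrt{(\ln k)/B}$, for which $e^{\rho\Delta}\theta^B=k^{O(1)}$. For large $c'$, the tag and the output determine the block's message except with probability $k^{-3}$.
\item Each block has a \emph{check} of length $3a$. A wrong estimate passes it with probability at most $e^{-3a}$.
\item One \emph{reserve} of length $h=((2+\eta)\eps_0-\eps')W$ holds the sum of independent hashes of the blocks sent.
\end{itemize}
The tags and checks of $J+1$ blocks occupy $O(\sqrt{JW\ln k}+Ja)=o(F)$ nats. The reserve is therefore the dominant cost.

The reserve suffices to decode any $J+1$ or fewer consecutive blocks once the contributions of all other blocks are removed. To see this, apply Lemma~\ref{l:trellis} with $\rho=2\eps_0/V$. This exceeds $\sqrt{(\ln k)/B}$, so the condition on $\mu$ holds. We have
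\[
\rho\eps_0W=a,\qquad \ln\theta\le\rho\big(\eps_0-\eps'+o(\eps_0)\big),\qquad (J+1)B\sim W.
\]
The logarithm of the error bound is thus at most
\[
-\rho h+(J+1)B\ln\theta+O(J\ln k+J\rho\Delta)\le-(1+\eta-o(1))a.
\]
A union bound covers all $O(k^2)$ runs of consecutive blocks, all checks and all uses of the short code. With probability $1-o(\delta)$, none of them errs. In both regimes below, the file is then decoded correctly.

\medskip\noindent\textbf{Regime II: $\eta\eps_0\le\eps<\eps_0$.}
Take $\eps'=(1-\eta)\eps$, so that $h=(1+O(\eta))F$. Schedule $\lceil k/K_B\rceil$ blocks. After each block, send its tag and check with the short code. This lengthens the block by a fraction $O((h_0+a)/B)=o(\eps_0)$. The receiver decodes the block from its tag, tests the check, and returns one bit.

At the first rejection, the sender completes its current block and idles until the schedule ends. At that fixed time, whether or not there was a rejection, it uses the short code to send its whole memory, including its counters. It then sends any unread part of the file in the same way. The receiver subtracts from the reserve the blocks before the first rejection. At most $J+1$ blocks remain, and it decodes them jointly.

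A rejection has probability $O(k^{-2})$ and costs $O(k)$ slots. Since $W=o(\eps k)$, we get $\E T=k/R+o(\eps k)\le k/(C-\eps)$.

\medskip\noindent\textbf{Regime III: $\eps<\eta\eps_0$.}
Take $\eps'=0$, so that again $h=(1+O(\eta))F$. Sending tags in full would now waste too much capacity. Instead, the sender compresses each tag given what the receiver has seen, and feeds the result back in as data.

Schedule $N=\lceil k/(BC)\rceil$ blocks back to back. The sender stores the tag and check of block $j$ until slot $jB+W$, when the feedback message is the output of that block. The sender itself then decodes the block from its tag and tests the check. If the test fails, it stops processing feedback, completes its current block, and idles. If the test succeeds, it subtracts the block from the reserve and compresses the tag. The bits produced are placed at the front of the input of block $j+J+1$. After slot $NB$, the sender sends its whole memory and the unread part of the file with the short code.

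The compression must lose much less than one bit per block, so we use Duda's asymmetric numeral system~\cite{duda}. Let $\Gamma=e^{2h_0}$, and let $\pi$ be the posterior distribution of the tag given the block's output and tables. Assign to each tag value $v$ the weight $f_v=1+\lfloor(\Gamma-e^{h_0})\pi(v)\rfloor$, and put $c_v=\sum_{v'<v}f_{v'}$. The weights sum to at most $\Gamma$.

The sender keeps one integer $z\in[\Gamma^2,2\Gamma^2)$. To compress $v$, it removes low-order bits of $z$ until the remaining integer $\bar z$ lies in $[\Gamma f_v,2\Gamma f_v)$. It outputs the removed bits, most significant first, and replaces $z$ by
\[
z'=\Gamma\lfloor\bar z/f_v\rfloor+c_v+(\bar z\bmod f_v)\in[\Gamma^2,2\Gamma^2).
\]
This step is reversible. The residue $z'\bmod\Gamma$ identifies $v$, and then $z'$ identifies $\bar z$. Appending output bits to $\bar z$ until it is at least $\Gamma^2$ restores $z$. Moreover, $z'\le(\Gamma\bar z/f_v)(1+1/\Gamma)$. So the output has length at most
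\begin{equation}\label{e:ans}
\lambda_j+\ln z-\ln z'+1/\Gamma,\qquad\text{where }\lambda_j=\ln(\Gamma/f_v)\in[0,2h_0].
\end{equation}
This is $O(h_0)=o(B)$. Each output therefore fits in one block, and the outputs awaiting transmission occupy $o(F)$ nats.

The receiver first uses the reserve to decode the at most $J+1$ blocks that the sender did not accept. It then works backwards through the others. The bits produced for block $j$ are in a later block or in the transmitted memory, so they are already known. The receiver undoes the compression, obtains the tag, and decodes block $j$ exactly as the sender did. This also tells it which input bits belong to the file.

It remains to bound the duration. The $\lambda_j$ are independent and identically distributed. The true tag has posterior probability at least $1/\Psi$, and $f_v/\Gamma\ge(1-e^{-h_0})\pi(v)$. Lemma~\ref{l:cover} therefore gives $\E\lambda_j\le K_B-BC+2k^{-2}$. If no test fails, summing~\eqref{e:ans} shows that the unread part of the file has length at most
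\[
\Big(k-NK_B+\sum_{j\le N}\lambda_j+O(1)\Big)^+\le\Big|\sum_{j\le N}(\lambda_j-\E\lambda_j)\Big|+O(1).
\]
The right side has mean $O(h_0\sqrt N)=O(\sqrt{k\ln k})$. A failed test has probability $O(k^{-2})$. Hence
\[
\E T\le k/C+O\big(W+\sqrt{k\ln k}\big)=k/C+o(\eps k)\le k/(C-\eps).
\]

Letting $\eta\to0$ proves the bound. If $\eps=\Omega(\eps_0)$, only Regimes I and II are needed.
\end{proof}

\begin{lemma}\label{l:dmclow}
Under~\eqref{e:reg}, $m^*\ge(1-o(1))F$.
\end{lemma}
\begin{proof}
Consider a protocol with memory $m$ and $\E T\le n=k/(C-\eps)$. We extract from it a block code of length $\tau=\lfloor\tau^*\rfloor\le W$.

By Markov's inequality, $\pr{T\le n+1}\ge1/(n+1)$. An unread last bit is guessed wrongly half of the time, so $\pr{A_T<k}\le2\delta=o(1/n)$. Thus, with probability at least $1/(2n+2)$, the whole file is read by slot $n+1$. Cover these slots by consecutive windows of length $\tau$. In one of them, the sender then reads at least
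\[
k'=\frac{k\tau}{n+1+\tau}\ge(C-\eps)\tau-O(\tau^2/k)=(C-\eps)\tau-o(F)
\]
nats. The last step uses $\tau^2/k\le\eps^2\tau\le\eps F$. By the pigeonhole principle, there are fixed $s$, $j_1$ and $j_2$ with $j_2-j_1\ge k'$ such that
\[
\pi_0=\pr{A_s=j_1,\ A_{s+\tau}=j_2}\ge k^{-5}.
\]

Condition on $\omega$, on $Y^s$, and on the file outside the segment $(j_1,j_2]$. These determine whether $A_s=j_1$. If so, the segment is still uniform. Since $\tau\le W$, the inputs in slots $(s,s+\tau]$, the position $A_{s+\tau}$ and the state $S_{s+\tau}$ are functions of the segment alone.

Partition the segments with $A_{s+\tau}=j_2$ into at most $e^m$ classes according to $S_{s+\tau}$. Classes with fewer than $M_0=\frac12\pi_0e^{j_2-j_1-m}$ members have total probability at most $\pi_0/2$. The larger classes thus have total probability at least $\pi_0/2$. For some value of the conditioning variables, one of these classes has conditional error probability at most $2\delta/\pi_0=e^{-(1-o(1))a}$.

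Within a class, the law of the outputs after the window, given those in the window, does not depend on the segment. A decoder that sees only the window can therefore simulate the rest of the transfer. So the class is a block code of length $\tau$ with at least $M_0$ messages and error probability at most $e^{-(1-o(1))a}$.

Apply Theorem~\ref{t:aw} with gap $(1-\eta)\sqrt{2Va/\tau}$, for an arbitrary fixed $\eta\in(0,1)$. It follows that $\ln M_0\le\tau C-(1-o(1))\sqrt{2V\tau a}$. Therefore
\[
m\ge k'-\ln M_0-O(\ln k)\ge\sqrt{2V\tau a}-\eps\tau-o(F)=(1-o(1))F.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:dmc}
For every DMC with $V>0$, with unrestricted feedback messages and under~\eqref{e:reg},
\[
m^*\sim\max_{0\le\tau\le W}\big(\sqrt{2V\tau a}-\eps\tau\big).
\]
If $\eps=\Omega(\sqrt{a/W})$, the same holds with one feedback bit per slot.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{l:dmcup} and~\ref{l:dmclow}.
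\end{proof}

\section{Extensions and Implications}\label{s:ext}

\subsection{Delivery Delay}
SW-ACC keeps the deficit positive, so the receiver may decode only at the end of a long cycle. Selective repeat with ARQ has a resequencing delay of $\Theta(\log W)$ round trips~\cite{gt}. That delay can be matched with the same order of sender memory as SW-ACC.

\begin{theorem}\label{t:delay}
On the packet channel with fixed $p$, let $W\to\infty$ with $k\ge W$ and $a=o(W)$. There is a linear protocol with memory $O(\sqrt{Wa})$ packets, failure probability at most $\delta$, and $\E T\le k/q+O(W\log W)$. For each packet, the expected time from its reading to its in-order delivery, or to an abort, is $O(W\log W)$ slots. The feedback is $O(W)$ bits per round trip.
\end{theorem}
\begin{proof}
Let $\Delta=\lceil c\sqrt{Wa}\rceil$ for a large constant $c$, and divide time into frames of $W$ slots. A frame starts with the repair packets described below. Its remaining slots are coded from a fresh bank of $5\Delta$ registers. By the $j$-th coded slot, the sender has read $\lfloor qj\rfloor+2\Delta$ packets into this bank. Coding stops when the file ends.

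Suppose that the bank of frame $g$ ends intact with deficit $D$. Then some $D$ of its registers, together with the received packets, determine the frame's data. The receiver names them with $5\Delta$ feedback bits. The sender discards the other registers. It sends each named register as a repair packet in frames $g+2,g+4,\dots$ until it is acknowledged.

The transfer is aborted if a bank overflows, if a coded packet is redundant, or if more than $20\Delta/q$ repairs are unacknowledged at the start of a frame. The sender holds at most two banks besides these repairs, so its memory is $O(\Delta)$. Since $20\Delta/q\le W/2$, the file is read within $O(k/W)$ frames.

By Hoeffding's inequality, except with probability $O(k)e^{-2\Delta^2/W}$, the number of receptions in every initial run of coded slots of every frame is within $\Delta$ of its mean. The deficit before each coded transmission then lies in $[\Delta-1,3\Delta+1]$ as long as no packet has been redundant. By Lemma~\ref{l:acc}, an overflow or a redundant packet has further probability $O(k)2^{-\Delta}$.

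At the start of frame $g$, a repair from frame $g-2-2j$ or $g-3-2j$ is unacknowledged only if it has been lost $j$ times. The number of unacknowledged repairs is therefore dominated by a sum of independent indicators with mean $10\Delta/q$. It exceeds $20\Delta/q$ with probability $e^{-\Omega(\Delta)}$. As $\Delta\ge ca$, the total probability of an abort is at most $\delta$ for large $c$.

When a packet is read, its own frame and the earlier ones need $O(\Delta)$ further repairs in all. Each is attempted once every two frames. The maximum of $O(\Delta)$ independent geometric variables has mean $O(\log W)$, which gives the delay bound. Until the file is exhausted or the transfer is aborted, every received packet is useful. By Wald's identity, this period has mean at most $(k+1)/q$. Adding the delay of the last packet bounds $\E T$.
\end{proof}

\subsection{Symbol-by-Symbol Feedback}
In Regime III, the sender examines a whole block of outputs in one slot. If it sees only $Y_{t-W}$ in slot $t$, it must store that block itself. The memory is then still sublinear in $W$.

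\begin{theorem}\label{t:echo}
For every DMC with $V>0$, under~\eqref{e:reg}, memory $O(W^{2/3}a^{1/3})$ suffices when the feedback message in slot $t$ is $Y_{t-W}$ alone.
\end{theorem}
\begin{proof}
Use Regime III with $B=\lceil W^{2/3}a^{1/3}\rceil$, $J=\lceil W/B\rceil$, and tags of length $h_0=c'\sqrt{Ba}$. Define $\Delta$ and $\mu$ from $B$ as before. By Lemma~\ref{l:trellis} with $\rho=\sqrt{a/B}$, each block is decoded from its tag except with probability $e^{-3a}$. The checks and the reserve can therefore be dropped. The last blocks are decoded from their tags, which are part of the transmitted memory.

The sender stores one block of outputs and $O(J)$ tags or compressed tags. This takes $O(B+J\sqrt{Ba})=O(B)$ nats. The unread part of the file has mean length $O(h_0\sqrt N)=O(\sqrt{ka})=o(\eps k)$, so the throughput bound is unchanged.
\end{proof}

\subsection{Implications for Protocol Design}
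Table~\ref{tab} collects the results. The optimal sender buffer is set by the variability of the channel over one round trip. On the packet channel, the two terms of Corollary~\ref{c:packet} have separate roles. The window should exceed the mean number of arrivals per round trip by about $\sqrt{2pqWb}$, to avoid redundant packets. The registers must cover this excess and a further $\sqrt{2pqWa}$, to survive a bad round trip.

\begin{table}[h]
\caption{Sender memory, under the assumptions of the cited results.}\label{tab}
\centering
\begin{tabular}{|l|c|l|}
\hline
Setting & Sender memory & Source\\
\hline\hline
Selective repeat with ARQ & $\Theta(W\log W)$ & guideline in~\cite{gt}\\
Selective repeat with long FEC blocks & $\Theta(W)$ & guideline in~\cite{gt}\\
Packet channel, optimum & $\sim\sqrt{2pqW}(\sqrt a+\sqrt b)$ & Corollary~\ref{c:packet}\\
Packet channel, delay $O(W\log W)$ & $O(\sqrt{Wa})$ & Theorem~\ref{t:delay}\\
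DMC, $\eps\ge\eps_0$, optimum & $\sim Va/(2\eps)$ & Theorem~\ref{t:dmc}\\
DMC, $\eps\le\eps_0$, optimum & $\sim\sqrt{2VWa}-\eps W$ & Theorem~\ref{t:dmc}\\
DMC, symbol-by-symbol feedback & $O(W^{2/3}a^{1/3})$ & Theorem~\ref{t:echo}\\
\hline
\end{tabular}
\end{table}

These savings concern the sender only, and they depend on knowing the channel statistics. The counting argument in Lemma~\ref{l:cut} holds for every loss pattern. It shows that no protocol is likely to survive an outage during which it reads much more than its memory can hold. Paths with long unpredictable outages therefore still need large buffers. The packet protocols use $O(r)$ field operations per packet at the sender, whereas the protocols for general channels are not computationally efficient.

\section{Related Work}\label{s:related}
We are not aware of earlier work that determines the least sender memory as a function of the feedback delay. The closest results, and the sources of the tools used here, are as follows.

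\noindent\textbf{Coded Selective Repeat:} The scaling question is taken from~\cite{gt}, which analyzes two particular protocols. Acknowledging degrees of freedom, and using those acknowledgements to advance a window, is due to Sundararajan et al.~\cite{arqnc,tcpnc}. Their sender queue tracks the receiver's missing degrees of freedom as reported by feedback. In Tetrys~\cite{tetrys}, the sender buffer is linear in the round-trip time. The studies~\cite{cloud,joshi,karzand} concern in-order delay at the receiver.

\noindent\textbf{Finite-Memory Network Coding:} Lun et al.~\cite{lun} introduced the accumulator and proposed it as an alternative to ARQ when feedback is too slow. Haeupler, Kim and M\'edard~\cite{hkm} proved that it meets the cut-set bound for schedules independent of the coding coefficients; see also~\cite{hm}. Lemmas~\ref{l:acc} and~\ref{l:cut} are single-link forms of these ideas that allow adaptive reading. The new part of Theorem~\ref{t:packet} is the optimization of the reading schedule under delayed feedback. Pakzad et al.~\cite{pakzad} found a different square-root law, in the file length, for the memory of a relay.

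\noindent\textbf{Convolutional Codes:} The first branch of~\eqref{e:F} is the near-capacity form of the constraint-length exponent of Viterbi~\cite{viterbi}, and Lemma~\ref{l:trellis} follows the tradition of random trellis bounds~\cite{forney}. Optimizing a block converse over the length of a bad interval appears there and in Sahai's focusing bound~\cite{sahai}. Theorem~\ref{t:dmc} shows that, for sender memory, feedback truncates this optimization at $W$ and that the truncated bound can be attained.

\noindent\textbf{Iterative Feedback Coding:} Sending the receiver's residual uncertainty as new data goes back to Ahlswede~\cite{ahlswede} and to Ooi and Wornell~\cite{ooi}. Their senders remember what they transmitted. In Regime III, the sender recovers it from a short tag and the returned outputs.

\noindent\textbf{Inventory Control:} The queue in Section~\ref{s:exact} resembles a lost-sales inventory system with lead time $W$, in which SW-ACC acts as a base-stock policy. The absence of a feedback gain for $\eps\ge\eps_0$ parallels the near-optimality of constant orders at long lead times~\cite{goldberg}.

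\section{Conclusion}\label{s:conc}
We studied the memory that a sender needs for reliable transfer near capacity over a known memoryless channel with delayed feedback. For long files and failure probabilities that are superpolynomially but not exponentially small, we determined it asymptotically, including the constant. The result covers packet channels and, with unrestricted feedback messages, all discrete memoryless channels of positive dispersion. Close to capacity it is of order $\sqrt{W\ln(k/\delta)}$, far below the bandwidth-delay product. With symbol-by-symbol feedback on a noisy channel and a very small gap, our bounds leave the power of $W$ between $1/2$ and $2/3$. We do not know its value even for the binary symmetric channel.

\begin{thebibliography}{99}
\bibitem{gt} M. Ghaderi and D. Towsley, ``On the scalability of reliable data transfer in high speed networks,'' arXiv:1307.7164, 2013.
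\bibitem{arqnc} J. K. Sundararajan, D. Shah, and M. M\'edard, ``ARQ for network coding,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{tetrys} P. U. Tournoux, E. Lochin, J. Lacan, A. Bouabdallah, and V. Roca, ``On-the-fly erasure coding for real-time video applications,'' arXiv:0904.4202.
\bibitem{viterbi} A. J. Viterbi, ``Error bounds for convolutional codes and an asymptotically optimum decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.
\bibitem{lun} D. S. Lun, P. Pakzad, C. Fragouli, M. M\'edard, and R. Koetter, ``An analysis of finite-memory random linear coding on packet streams,'' in \emph{Proc. WiOpt}, 2006.
\bibitem{aw} Y. Altu\u{g} and A. B. Wagner, ``Moderate deviations in channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1208.1924.
\bibitem{pv} Y. Polyanskiy and S. Verd\'u, ``Channel dispersion and moderate deviations limits for memoryless channels,'' in \emph{Proc. Allerton Conf.}, 2010.
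\bibitem{wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{duda} J. Duda, ``Asymmetric numeral systems: entropy coding combining speed of Huffman coding with compression rate of arithmetic coding,'' arXiv:1311.2540, 2013.
\bibitem{tcpnc} J. K. Sundararajan, D. Shah, M. M\'edard, S. Jakubczak, M. Mitzenmacher, and J. Barros, ``Network coding meets TCP: Theory and implementation,'' \emph{Proc. IEEE}, vol. 99, 2011.
\bibitem{cloud} J. Cloud, D. Leith, and M. M\'edard, ``In-order delivery delay of transport layer coding,'' arXiv:1408.1440, 2014.
\bibitem{joshi} G. Joshi, Y. Kochman, and G. W. Wornell, ``On throughput-smoothness trade-offs in streaming communication,'' arXiv:1511.08143, 2015.
\bibitem{karzand} M. Karzand, D. J. Leith, J. Cloud, and M. M\'edard, ``FEC for lower in-order delivery delay in packet networks,'' arXiv:1509.00167, 2015.
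\bibitem{hkm} B. Haeupler, M. Kim, and M. M\'edard, ``Optimality of network coding in packet networks,'' arXiv:1102.3569, 2011.
\bibitem{hm} B. Haeupler and M. M\'edard, ``One packet suffices: Highly efficient packetized network coding with finite memory,'' arXiv:1102.3204, 2011.
\bibitem{pakzad} P. Pakzad, C. Fragouli, and A. Shokrollahi, ``Coding schemes for line networks,'' arXiv:cs/0508124, 2005.
\bibitem{forney} G. D. Forney, Jr., ``Convolutional codes II: Maximum-likelihood decoding,'' \emph{Information and Control}, vol. 25, 1974.
\bibitem{sahai} A. Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{ahlswede} R. Ahlswede, ``A constructive proof of the coding theorem for discrete memoryless channels with feedback,'' in \emph{Trans. Sixth Prague Conf. on Information Theory}, 1971.
\bibitem{ooi} J. M. Ooi and G. W. Wornell, ``Fast iterative coding techniques for feedback channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
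\bibitem{goldberg} D. A. Goldberg, D. A. Katz-Rogozhnikov, Y. Lu, M. Sharma, and M. S. Squillante, ``Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times,'' \emph{Math. Oper. Res.}, vol. 41, 2016.
\end{thebibliography}

\end{document}
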